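\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}

\title{On the hardness of $L_1-L_2$ minimization with a Gaussian matrix and a worst-case right-hand side}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The difference of the $L_1$ and $L_2$ norms is a widely used nonconvex penalty for sparse reconstruction. Ouyang and Yates used a specially built matrix to show that minimizing it is NP-hard, and asked whether a smaller class of instances can be solved exactly in polynomial time. The natural candidates are the matrices with recovery guarantees, of which Gaussian matrices are the standard example. This paper proves that almost all Gaussian matrices are themselves hard when the right-hand side is chosen after the matrix. Consider $m\times n$ Gaussian matrices with $(1+\epsilon)m\le n\le m^{1/\epsilon}$, stored with at least $60\log_2n$ binary places. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm solves the $L_1-L_2$ problem for all right-hand sides on even a constant fraction of them. This holds for both the constrained and the least squares formulation, with any fixed parameters. It also holds with nonnegative variables if $n\ge(2+\epsilon)m$. Thus no property typical of Gaussian matrices, such as restricted isometry or incoherence, makes exact minimization tractable. The proof hides one gadget, which encodes every graph of a polynomially smaller size, in the null space of a matrix whose distribution stays within $o(1)$ of the Gaussian in total variation.
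\end{abstract}

\section{Introduction}

Given $A\in\R^{m\times n}$ and $b\in\R^m$, sparse reconstruction seeks a vector $x$ with few nonzero entries and $Ax\approx b$. Minimizing the number of nonzero entries is NP-hard \cite{Nat}, so a surrogate is minimized instead. The $L_1-L_2$ surrogate \cite{ELX,YLHX} is the case $\tau=1$ of
\[
\Phi(x):=\|x\|_1-\tau\|x\|_2 .
\]
It leads to the constrained and unconstrained problems
\begin{align}
&\min_{x\in\R^n}\ \Phi(x)\quad\text{subject to } Ax=b, \tag{CP}\\
&\min_{x\in\R^n}\ \|Ax-b\|_2^2+\lambda\Phi(x). \tag{UP}
\end{align}
Adding the constraint $x\ge0$ gives problems (NCP) and (NUP).

Ouyang and Yates \cite{OY} proved that all four problems are NP-hard: (CP) for $0<\tau<\sqrt2$, (NCP) for $\tau>0$, and the other two for $\tau=1$. The general hardness theory for concave penalties \cite{CGW} does not cover them, because $\Phi$ is not separable. The reduction in \cite{OY} writes an instance of the partition problem into the matrix. That matrix has null vectors with four nonzero entries, so it would never be used for sensing. Ouyang and Yates point out that their instance is a worst case, and ask whether a smaller class of problems can be solved exactly in polynomial time.

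Compressed sensing suggests where to look. The user chooses the matrix, and the guarantees then hold for all signals and all small errors. Minimizers of $L_1-L_2$ are accurate under restricted isometry \cite{YLHX} and restricted eigenvalue \cite{HWY} conditions, and Gaussian matrices are the standard source of such conditions \cite{FR}. There is also a computational reason for optimism. On the null space of a Gaussian matrix the $L_2$ norm is polynomially smaller than the $L_1$ norm, so (CP) is a small perturbation of a linear program whose matrix is in general position. One might therefore expect an efficient algorithm that works for most $A$ and all $b$. We show that there is none unless $\mathrm{NP}=\mathrm{RP}$.

We know of no earlier hardness result for $L_1-L_2$ minimization with a Gaussian matrix. The closest results for other problems are of two kinds. Decoding linear codes \cite{BN} and the closest vector problem \cite{Mic} are hard when the matrix is fixed and only the target varies, but the matrices in those results are specially constructed. Gupte, Vafa and Vaikuntanathan \cite{GVV} derive hardness of cardinality-constrained regression with essentially Gaussian designs from lattice assumptions, for ill-conditioned designs or in a regime where the signal is not identifiable.

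\subsection{Our Contributions}

Fix $\epsilon>0$ and rational $\tau,\lambda>0$. We call (CP) and (UP) the \emph{signed case}, and (NCP) and (NUP) the \emph{nonnegative case}. Throughout the paper, $n$ and $\ell$ are integer functions of $m$, computable in time $m^{O(1)}$, such that
\begin{equation}\label{eq:dims}
n\ge\begin{cases}(1+\epsilon)m&\text{(signed case)},\\ (2+\epsilon)m&\text{(nonnegative case)},\end{cases}
\qquad n\le m^{1/\epsilon},\qquad 60\log_2n\le\ell\le m^{O(1)} .
\end{equation}
We write $\hat A$ for $A$ with each entry rounded to the nearest multiple of $2^{-\ell}$. Under \eqref{eq:dims} we prove the following for each of the four problems.
\begin{itemize}
\item Suppose that, for a constant fraction of rounded Gaussian matrices, a polynomial-time algorithm finds the optimal value within $1$ for every integer $b$ with $\|b\|_\infty\le n^{105}$. Then $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:main}).
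\item With probability $1-o(1)$, a single rounded Gaussian matrix encodes an NP-complete problem on all graphs with about $m^{1/100}$ vertices, through $b$ alone. For these matrices even unlimited preprocessing does not lead to polynomial-size circuits, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem~\ref{thm:pre}).
\end{itemize}
These results concern high accuracy, and for the constrained problems with $\tau\le1$ they must: plain $L_1$ minimization has relative error $O(m^{-1/5})$ on almost all of the same matrices (Proposition~\ref{prop:bp}). We have not optimized any exponent.

The proof has three steps. First, we give $x$ a large component along a sparse unit vector $w$. Near such a point, $-\tau\|x\|_2$ lowers the $L_1$ weight of coordinate $i$ by $\tau|w_i|$. We choose $w$ proportional to certain slacks of a dual linear program, and the weighted $L_1$ problem then acquires a large face of nearly tied solutions. Second, the curvature of $\|x\|_2$ breaks these ties, so that one has to maximize a Euclidean norm over the face. Third, a single dual solution offers exponentially many such faces, with almost pairwise independent shapes. We can therefore prescribe the shape of one face without noticeably changing the distribution of $A$.

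Several tools are borrowed. Norm maximization over polytopes is a classical hard problem \cite{BGKL}. Hiding an object among many natural copies by a second moment bound appears in \cite{JP}, and small minors are known to occur in random binary matroids \cite{CFP}. Section~\ref{sec:lp} uses a change of variables in the style of smoothed analysis \cite{ST}, an exchangeability argument from scenario optimization \cite{CG}, and the density of random subset sums \cite{Lue}.

\subsection{Notation}

We let $\X=\R^n$ in the signed case and $\X=\R^n_+$ in the nonnegative case, and $\Pi$ is the Euclidean projection onto $\X$. A Gaussian matrix has independent $N(0,1)$ entries. The columns of $A$ are $a_1,\dots,a_n$. A set in a subscript selects columns of $A$, rows of any other matrix, and entries of a vector. The indicator vector of $L$ is $\mathbf 1_L$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $s_{\min}$ the smallest singular value.

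We always take $m$ sufficiently large. Constants $c,C>0$ and those in $O(\cdot)$ depend only on $\epsilon,\tau,\lambda$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. Finally,
\[
k:=2\lfloor m^{1/100}\rfloor,\qquad q:=k+2,\qquad d:=2q+1+\tbinom k2\le k^2,\qquad Q:=\lfloor m^{1/4}\rfloor .
\]

\section{NP-Hardness through the Right-Hand Side}\label{sec:det}

This section gives deterministic conditions under which one matrix encodes all graphs on $[k]=\{1,\dots,k\}$. Call a graph with edge set $\mathcal E$ a \emph{yes-instance} if it has an independent set of size $k/2$, and a \emph{no-instance} otherwise. Deciding which holds is NP-complete, by padding the independent set problem \cite{GJ}.

Let $\beta_{ij}=0$ if $ij\in\mathcal E$ and $\beta_{ij}=2$ otherwise. Consider the following $d$ inequalities in $\xi\in\R^q$:
\begin{gather*}
1\pm\xi_i\ge0\quad(i\le k),\qquad \pm\xi_i\ge0\quad(i=k+1,k+2),\\
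\textstyle\sum_{i\le k}\xi_i\ge0,\qquad \beta_{ij}-\xi_i-\xi_j\ge0\quad(i<j\le k).
\end{gather*}
Write them as $\beta+M\xi\ge0$. The matrix $M\in\{0,\pm1\}^{d\times q}$, which we call the \emph{gadget}, does not depend on the graph.

\begin{proposition}\label{prop:is}
For a yes-instance, some $\xi\in\{\pm1\}^k\times\{0\}^2$ satisfies $\beta+M\xi\ge0$. For a no-instance, every $\xi$ with $\beta+M\xi\ge-\frac1{100k}\mathbf 1$ has $\|\xi\|_2^2\le k-\frac12$.
\end{proposition}

\begin{proof}
A vector in $\{\pm1\}^k\times\{0\}^2$ is feasible exactly when its $+1$ entries form an independent set of size at least $k/2$. This gives the first claim.

Suppose that $\xi$ satisfies the relaxed system and $\|\xi\|_2^2>k-\frac12$. Clip its first $k$ entries to $[-1,1]$, obtaining $\xi'\in\R^k$. Then $\|\xi'\|_2^2>k-0.53$, so $\sum_i(1-|\xi_i'|)\le\sum_i(1-\xi_i'^2)<0.53$. Hence some $\xi''\in\{\pm1\}^k\times\{0\}^2$ has $\|\xi''-\xi\|_1<0.6$. The entries of $\beta+M\xi''$ are integers greater than $-1$, so the graph is a yes-instance.
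\end{proof}

\begin{definition}\label{def:carry}
A real matrix $A$ \emph{carries the gadget} if the following conditions hold. In the signed case we may first negate some columns, which changes no optimal value.
\begin{enumerate}
\item[(G1)] $\|A\|\le n$, $\ \|\Pi A^\top y\|_2\ge2\|y\|_2$ for all $y$, and $\|u\|_2\le\|Au\|_2+m^{-1/5}\|u\|_1$ for all $u$.
\item[(G2)] There are a partition $[n]=Z\cup H\cup J\cup L$ with $|J|=d$ and $|H|\le m^{1/3}$, and a vector $\theta=A^\top y$ with $\|y\|_2\le n$, such that $r:=\mathbf 1-\theta$ satisfies
\[
r_i=0\ \ (i\in J\cup L),\qquad r_i\ge n^{-2}\ \ (i\in Z\cup H),\qquad \big|\|r_H\|_2-\tau\big|\le n^{-26}.
\]
In the signed case also $\theta\ge0$. We let $w\in\R^n$ be $r_H/\|r_H\|_2$, extended by zeros.
\item[(G3)] The subspace $E:=\{h:Ah=0,\ h_Z=0\}$ satisfies $\operatorname{dist}(u,E)\le n^{10}(\|Au\|_2+\|u_Z\|_1)$ for all $u$.
\item[(G4)] $E$ is the range of a matrix $W\in\R^{n\times q}$ such that, with $W'$ denoting its first $k$ columns,
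\[
\max\big\{\|W^\top W-I\|,\ \|n^4W_J-M\|,\ \|w^\top W'\|_2,\ \|\mathbf 1_L^\top W'\|_2\big\}\le n^{-2}.
\]
\end{enumerate}
\end{definition}

The coordinates in $Z$ will be forced to zero, and those in $H$ will be huge. The coordinates in $L$ will be large enough to keep their signs, and those in $J$ will be the slacks of the gadget. Accordingly, given a graph, define
\[
R:=n^{23},\qquad u^0_J:=n^{-4}(\beta+kn^{-2}\mathbf 1),\qquad u^0_L:=k\mathbf 1,\qquad u^0_{Z\cup H}:=0,\qquad x^0:=Rw+u^0 .
\]

\begin{lemma}\label{lem:gap}
Suppose that $A$ carries the gadget.
\begin{enumerate}
\item[(a)] For a yes-instance, some $x\ge0$ with $Ax=Ax^0$ and $\|x\|_2\le2R$ satisfies $\Phi(x)\le\Phi(x^0)-\frac{\tau}{2R}(k-0.1)$.
\item[(b)] For a no-instance, every $x\in\X$ with $\|A(x-x^0)\|_2\le n^{-26}$ satisfies $\Phi(x)\ge\Phi(x^0)-\frac{\tau}{2R}(k-0.4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P=I-ww^\top$ and $\psi(x)=\sum_{i\notin H}(|x_i|-\theta_ix_i)$. By (G2), for $x\in\X$,
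\begin{equation}\label{eq:psi}
\psi(x)\ge n^{-2}\|x_Z\|_1+2\sum_{i\in J\cup L}\max\{-x_i,0\}.
\end{equation}
Consider $x=Rw+u$ with $\|u\|_2\le n^2$. Then $x_H>0$, and
\begin{align*}
\|x\|_1&=y^\top Ax+\psi(x)+\|r_H\|_2\,(R+w^\top u),\\
\|x\|_2&=R+w^\top u+\frac{\|Pu\|_2^2}{2R}+O(n^6/R^2).
\end{align*}
These formulas also apply to $x^0$, for which $\psi(x^0)=0$ and $Pu^0=u^0$. If $\|A(x-x^0)\|_2\le n^{-26}$, then subtracting and using (G2) gives
\begin{equation}\label{eq:expand}
\frac{2R}{\tau}\big(\Phi(x)-\Phi(x^0)\big)=\frac{2R}{\tau}\psi(x)-\big(\|Pu\|_2^2-\|u^0\|_2^2\big)+o(1).
\end{equation}

Next let $\|\xi\|_2\le k$ and $|\xi_{k+1}|,|\xi_{k+2}|\le3kn^{-2}$. By (G4), both $\mathbf 1_L^\top W\xi$ and $w^\top W\xi$ are $O(kn^{-3/2})$, and $|(u^0_J)^\top W_J\xi|\le n^{-7}$. Therefore
\begin{equation}\label{eq:quad}
\|P(u^0+W\xi)\|_2^2-\|u^0\|_2^2=2(u^0)^\top W\xi+\|W\xi\|_2^2-(w^\top W\xi)^2=\|\xi\|_2^2+o(1).
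\end{equation}

(a) Take $\xi$ from Proposition~\ref{prop:is} and put $x=x^0+W\xi$. By (G4), $n^4x_J\ge\beta+M\xi\ge0$. Also $\|W\xi\|_2\le2\sqrt k$, so $x_L\ge0$ and $x_H\ge0$, while $x_Z=0$. Thus $x\ge0$ and $\psi(x)=0$. The claim follows from \eqref{eq:expand} and \eqref{eq:quad}.

(b) We may assume $\Phi(x)\le\Phi(x^0)$. Put $u=x-Rw$. We first show that $u$ is small enough for \eqref{eq:expand} to apply. We have $\Phi(x^0)\le\Phi(Rw)+\|u^0\|_1\le\Phi(Rw)+kn$. The triangle inequality and (G1) give
\[
kn\ge\Phi(x)-\Phi(Rw)\ge\|u\|_1-\big(2\sqrt{|H|}+\tau\big)\|u\|_2\ge\tfrac12\|u\|_1-m^{1/5}\|Au\|_2 .
\]
Since $\|Au\|_2\le n\|u^0\|_2+1\le kn^{3/2}+1$, it follows that $\|u\|_1\le n^2$.

Now \eqref{eq:expand} yields $\psi(x)=O(n^4/R)=O(n^{-19})$. By \eqref{eq:psi}, $\|x_Z\|_1=O(n^{-17})$ and every entry of $x_J$ is at least $-O(n^{-19})$. By (G3) we can write $x-x^0=W\xi+e$ with $\|e\|_2=O(n^{-7})$. Multiplying the entries in $J$ by $n^4$ and using (G4), we obtain
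\[
\beta+M\xi\ge-n^{-2}\big(k+1+\|\xi\|_2\big)\mathbf 1 .
\]
The first $2q$ of these inequalities force $\|\xi\|_\infty\le2$. Hence $\|\xi\|_2\le k$ and $\beta+M\xi\ge-3kn^{-2}\mathbf 1$. So \eqref{eq:quad} applies, and Proposition~\ref{prop:is} gives $\|\xi\|_2^2\le k-\frac12$. The error $e$ changes $\|Pu\|_2^2$ by $O(n^{-5})$. Since $\psi(x)\ge0$, the claim follows from \eqref{eq:expand}.
\end{proof}

We now pass to finite data and to all four formulations. Fix one of the four problems, and let $\operatorname{opt}(\hat A,b)$ be its optimal value.

\begin{definition}
A \emph{key} for $\hat A$ consists of integer vectors $b_0$ and $b_{ij}$ ($i<j\le k$) and integers $t_0,\dots,t_{\binom k2}$ of absolute value at most $n^{105}$, with the following property. For every graph on $[k]$, the vector $b=b_0+\sum_{ij\in\mathcal E}b_{ij}$ satisfies $\|b\|_\infty\le n^{105}$, and
\[
\operatorname{opt}(\hat A,b)\le t_{|\mathcal E|}-2\ \text{ for a yes-instance},\qquad
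\operatorname{opt}(\hat A,b)\ge t_{|\mathcal E|}+2\ \text{ for a no-instance}.
\]
\end{definition}

\begin{theorem}\label{thm:key}
Assume \eqref{eq:dims}. If $A$ carries the gadget, then $\hat A$ has a key. A key can be computed in polynomial time from the partition and column signs in Definition~\ref{def:carry}, together with polynomially many bits of $A$ and $w$.
\end{theorem}

\begin{proof}
Let $T=n^{80}$. The vector $TAx^0$ is an affine function of the edge indicators. Let $b_0$ and $b_{ij}$ be integer vectors that approximate its coefficients within $1$ in each entry. Then $\|b-TAx^0\|_2\le k^2\sqrt m\le n$ and $\|b\|_2=O(n^{104})$. Define
\[
v_C:=\inf\{\Phi(x):x\in\X,\ \hat Ax=b/T\},\qquad
v_U:=\inf_{x\in\X}\Big\{\Phi(x)+\frac T\lambda\|\hat Ax-b/T\|_2^2\Big\}.
\]
By homogeneity, the constrained problem has value $Tv_C$ and the unconstrained problem has value $\lambda Tv_U$. Clearly $v_U\le v_C$. Put
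\[
\Phi^*:=\Phi(x^0)-\frac{\tau}{2R}(k-0.25),\qquad \Delta:=0.15\cdot\frac{\tau}{2R}.
\]
Since $\Phi$ is symmetric in the coordinates, $\Phi^*$ depends on the graph only through $|\mathcal E|$. Note also that $\|\hat A-A\|\le n^{-59}$.

For a yes-instance, the vector $x$ of Lemma~\ref{lem:gap}(a) has $\|\hat Ax-b/T\|_2=O(n^{-36})$. The convex set $\{\hat Az:z\in\X,\ \|z\|_2\le1\}$ has support function $\|\Pi\hat A^\top y\|_2\ge\|y\|_2$, so it contains the unit ball. We can therefore make $x$ feasible by adding some $z\in\X$ with $\|z\|_2=O(n^{-36})$. As $\Phi$ is $n$-Lipschitz, $v_C\le\Phi^*-\Delta/2$.

For a no-instance, suppose that $x\in\X$ and $s=\|\hat Ax-b/T\|_2$ satisfy $\Phi(x)+Ts^2/\lambda<\Phi^*+\Delta$. The right side is at most $n^{24}$, and (G1) gives $\Phi(x)\ge\frac12\|x\|_1-\tau s-O(n^{24})$. Hence $\|x\|_1=O(n^{24})$ and $s=O(n^{-28})$. Then $\|A(x-x^0)\|_2=O(n^{-28})$, which contradicts Lemma~\ref{lem:gap}(b). Thus $v_U\ge\Phi^*+\Delta$.

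Since $T\Delta\to\infty$, we may take $t_{|\mathcal E|}$ to be an integer within $1$ of $T\Phi^*$ for the constrained problem, or of $\lambda T\Phi^*$ for the unconstrained problem. Both numbers are $O(n^{104})$.
\end{proof}

\section{Hiding the Gadget in a Gaussian Matrix}

We now construct a matrix that carries the gadget and is almost exactly Gaussian in distribution. Condition (G1) follows from standard estimates. Let $[a_0,A]$ be an $m\times(n+1)$ Gaussian matrix, where $a_0$ is an auxiliary column.

\begin{lemma}\label{lem:std}
W.h.p., $\|[a_0,A]\|\le3\sqrt n$, $\ \|\Pi A^\top y\|_2\ge c\sqrt n\|y\|_2$ for all $y$, and (G1) holds.
\end{lemma}

\begin{proof}
The singular values of an $n_1\times n_2$ Gaussian matrix with $n_1\ge n_2$ lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, except with probability $2e^{-t^2/2}$ \cite[Chapter 9]{FR}. This gives the first bound. For the second, let $\Omega$ be the set of unit vectors in $\X$ and let $g\sim N(0,I_n)$. Gordon's inequality \cite{Gor} gives
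\[
\Ex\min_{\|y\|_2=1}\max_{z\in\Omega}y^\top Az\ \ge\ \Ex\max_{z\in\Omega}g^\top z-\sqrt m .
\]
The expectation on the right is $(1-o(1))\sqrt n$ in the signed case and $(1-o(1))\sqrt{n/2}$ in the nonnegative case. The min-max is a $1$-Lipschitz function of $A$, so \eqref{eq:dims} and Gaussian concentration give the second bound.

Finally, w.h.p.\ $\|a_i\|_2^2\ge m/2$ and $|a_i^\top a_j|\le C\sqrt{m\log m}$ for all $i\ne j$. Then $\|Au\|_2^2\ge\frac m2\|u\|_2^2-C\sqrt{m\log m}\,\|u\|_1^2$, which implies the last inequality of (G1).
\end{proof}

\subsection{A dual linear program}\label{sec:lp}

Fix disjoint sets $J,J',S\subset[n]$ with $|J|=|J'|=d$ and $|S|=2Q$, and let $F=J\cup J'\cup S$. Match each $j\in J$ with a partner $j'\in J'$, and divide $S$ into $Q$ pairs. Put $f_i=1$ on $J\cup J'$ and $f_i=1-1/Q$ on $S$. Let $\mathcal I=[-1,1]$ in the signed case and $\mathcal I=(-\infty,1]$ in the nonnegative case. The vector in (G2) will come from the linear program
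\begin{equation}\label{eq:LP}\tag{LP}
\max_{y\in\R^m}\ a_0^\top y\quad\text{subject to}\quad a_i^\top y=f_i\ \ (i\in F),\qquad a_i^\top y\in\mathcal I\ \ (i\in[n]\setminus F).
\end{equation}

The columns are almost surely in general position. So if \eqref{eq:LP} has a solution $y$, then it is unique and exactly $m-|F|$ inequalities are tight. Their indices together with $F$ form the \emph{basis} $B$. Put $N=[n]\setminus B$ and $\theta=A^\top y$. A candidate pair $(B,\theta_B)$ is optimal exactly when $y=A_B^{-\top}\theta_B$ and $z:=A_B^{-1}a_0$ satisfy
\begin{equation}\label{eq:opt}
a_i^\top y\in\mathcal I\quad(i\in N),\qquad \theta_iz_i>0\quad(i\in B\setminus F).
\end{equation}
The \emph{slack} $r_i$ is $1-|\theta_i|$ in the signed case and $1-\theta_i$ in the nonnegative case.

\begin{lemma}\label{lem:basis}
W.h.p., \eqref{eq:LP} has a solution, $\|y\|_2\le C$, and $\|A_B^{-1}\|\le n^5$.
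\end{lemma}

\begin{proof}
W.h.p.\ $s_{\min}(A_F)\ge\sqrt m/2$, so the least norm solution of the equalities has norm $O(m^{-3/8})$. It is independent of the other columns, and hence w.h.p.\ feasible. Every feasible $y$ has $\|\Pi A^\top y\|_2\le\sqrt n$, so $\|y\|_2\le C$ by Lemma~\ref{lem:std}. Thus a solution exists. By \eqref{eq:opt} and (G1),
\[
a_0^\top y=\theta_B^\top z\ge\|z\|_1-2\|z_F\|_1\ge\|z\|_1-2\sqrt{|F|}\,\big(\|a_0\|_2+m^{-1/5}\|z\|_1\big).
\]
Since $|F|=O(m^{1/4})$, w.h.p.\ $\|z\|_1\le n$.

To bound $A_B^{-1}$, fix a candidate $(B,\theta_B)$ and an index $i\in B$. Condition on all columns except $a_0$ and $a_i$. Let $e$ be a unit vector orthogonal to the columns in $B\setminus\{i\}$. Let $y_0\perp e$ solve $a_j^\top y_0=\theta_j$ for $j\in B\setminus\{i\}$. With $t=e^\top a_i$, we can write
\[
y=y_0+\mu e,\qquad a_i=a^\perp+\frac{\theta_i-\mu t}{\|y_0\|_2^2}\,y_0+te,\qquad a_0=A_Bz,
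\]
where $a^\perp$ is orthogonal to $y_0$ and $e$. Change variables from $(a_i,a_0)$ to $(a^\perp,\mu,t,z)$. The Jacobian is a constant times $t^2$: one factor $|t|$ comes from $a_i$ and one from $\det A_B$.

The event \eqref{eq:opt} depends only on $(\mu,z)$. Given $(a^\perp,\mu,z)$, both $a_i$ and $a_0$ are affine in $t$. The conditional density of $t$ is therefore proportional to $t^2$ times a normal density, and the inverse variance of the latter is
\[
(1+z_i^2)\big(1+\mu^2/\|y_0\|_2^2\big).
\]
This is at most $n^4$ provided that
\begin{equation}\label{eq:side}
|z_i|\le n,\qquad|\mu|\le C,\qquad\|y_0\|_2\ge1/(6\sqrt n).
\end{equation}
These conditions do not involve $t$. The weight $t^2$ can only decrease the probability of an interval centered at $0$. Hence, given \eqref{eq:opt} and \eqref{eq:side}, the probability that $|t|\le n^{-4}$ is at most $n^{-2}$.

For the optimal basis, \eqref{eq:side} holds w.h.p.\ for all $i\in B$; the last condition follows from $|a_j^\top y_0|\ge\frac12$ and $\|a_j\|_2\le3\sqrt n$. The events \eqref{eq:opt} for different candidates are almost surely disjoint. Summing over candidates and over $i$, we find that w.h.p.\ all $m$ values of $|t|$ exceed $n^{-4}$. Their reciprocals are the norms of the rows of $A_B^{-1}$.
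\end{proof}

The gradient of $\tau\|x\|_2$ has length exactly $\tau$, which is why (G2) needs a set of slacks with almost exactly that length. The next lemma finds one.

\begin{lemma}\label{lem:slack}
There is a polynomial-time rule that selects from the slacks a set $H_0\subset N$ of size $Q+q$, such that w.h.p.
\[
\min_{i\in N}r_i\ge n^{-2}\qquad\text{and}\qquad\Big|\sum_{i\in H_0}r_i^2+\frac1Q-\tau^2\Big|\le n^{-27}.
\]
\end{lemma}

\begin{proof}
Let $s=\|y\|_2$ and $V=\Pr(N(0,s^2)\notin\mathcal I)$. We first show that w.h.p.\ $V\ge m/(8n)$. Put $m'=m-|F|$ and $n'=n-|F|$, and add $n'$ new independent Gaussian inequality constraints to \eqref{eq:LP}. The old solution stays feasible with probability $(1-V)^{n'}$. In that event the enlarged program has a solution whose $m'$ tight inequalities are all old. By exchangeability this has probability at most $\binom{n'}{m'}/\binom{2n'}{m'}\le2^{-m'}$. If $V<m/(8n)$, then $(1-V)^{n'}\ge e^{-m/4}$. So a solution with $V<m/(8n)$ occurs with probability at most $e^{m/4}2^{-m'}=o(1)$.

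Condition on the optimal pair $(B,\theta_B)$ and on $a_0$ and $A_B$, assuming $s\le C$ and $V\ge m/(8n)$. By \eqref{eq:opt}, the $\theta_i$ with $i\in N$ are independent $N(0,s^2)$ variables conditioned to lie in $\mathcal I$. Since $1-V\ge c$, the density of $r_i$ on $[0,\frac12]$ is $O(1)$. A union bound gives the first claim.

Let $\varphi$ be the standard normal density. The tail bound $V\le2s\varphi(1/s)$ shows that the density of $r_i$ on $[0,1]$ is at least
\[
\varphi(1/s)/s\ge V/(2s^2)\ge cm/n .
\]
The density of $r_i^2$ on $[0,1]$ is at least half as large.

Fix a constant integer $b_*\ge\max\{2,2\tau^2\}$ with $m^{b_*/2}\ge n^{28}$. Split $N$ into $b_*+1$ groups of nearly equal size; each has at least $cn$ elements. From the first group take the $Q+q-b_*$ smallest slacks. W.h.p.\ they are all at most $m^{-1/2}$. It remains to choose one index from each other group so that the squared slacks add up to a target $\tau^2-o(1)$, within $\eta:=n^{-27}$. The rule tries all of the at most $n^{b_*}$ choices and takes the best.

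By the density bound, the law of $r_i^2$ is a mixture that gives weight at least $cm/n$ to the uniform law on $[0,2\tau^2/b_*]$. So w.h.p.\ each group contains $\nu:=\lceil\sqrt m\rceil$ independent uniform samples. Let $X$ count the successful choices among these samples. A sum of $b_*$ samples has a continuous density that is positive at $\tau^2$, so $\Ex X\ge c\nu^{b_*}\eta$. Two distinct choices both succeed with probability $O(\eta^2)$, because each contains a sample that the other does not. Disjoint choices are independent, and only an $O(1/\nu)$ fraction of pairs are not disjoint. Therefore
\[
\frac{\operatorname{Var}X}{(\Ex X)^2}=O\Big(\frac1{\nu^{b_*}\eta}+\frac1\nu\Big)=o(1),
\]
and w.h.p.\ $X>0$.
\end{proof}

\subsection{Exponentially many faces}

To control the null space, we generate it first. Let $p=n-m+1$, and let $G$ be an $(n+1)\times p$ Gaussian matrix with rows $g_0,\dots,g_n$. Let the rows of $O$ be a uniformly random orthonormal basis of the orthogonal complement of the range of $G$. With an independent $m\times(n+1)$ Gaussian matrix $\Xi$, put
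\begin{equation}\label{eq:gen}
[a_0,A]:=(\Xi\Xi^\top)^{1/2}O .
\end{equation}
By rotation invariance and the polar decomposition, $[a_0,A]$ is Gaussian. Its null space is the range of $G$.

In the variables $\theta_i=a_i^\top y$, problem \eqref{eq:LP} maximizes $\theta_0$ subject to $\theta_F=f$, $\theta_i\in\mathcal I$ for $i\in[n]\setminus F$, and $\sum_{i=0}^n\theta_ig_i=0$. Consequently its solvability, and the objects $\theta,B,N,H_0$, are determined by
\[
\mathcal F_0:=\Big((g_i)_{i\notin F},\ \ v:=\sum_{i\in F}f_ig_i\Big).
\]
So we may alter the rows in $F$ freely as long as their weighted sum is kept. In what follows, all events and expectations involving these objects are restricted to the event that \eqref{eq:LP} is solvable.

Each $\sigma\in\{0,1\}^Q$ selects one index from each pair in $S$. Call the selected set $S_\sigma$, and define the partition
\begin{equation}\label{eq:part}
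Z=(N\setminus H_0)\cup S_\sigma,\qquad H=H_0\cup(S\setminus S_\sigma),\qquad J,\qquad L=B\setminus(S\cup J).
\end{equation}
The set $S\setminus S_\sigma$ contributes exactly $1/Q$ to $\|r_H\|_2^2$, whatever $\sigma$ is. In the signed case, negate the columns with $\theta_i<0$; none of them is in $F$. Lemmas~\ref{lem:basis} and~\ref{lem:slack} then show that w.h.p.\ (G2) holds for all $2^Q$ partitions at once.

Define
\[
Y:=\{\zeta\in\R^p:g_i^\top\zeta=0\text{ for }i\in\{0\}\cup(N\setminus H_0)\},\qquad
Y_\sigma:=\{\zeta\in Y:G_{S_\sigma}\zeta=0\}.
\]
Almost surely $\dim Y=Q+q$ and $\dim Y_\sigma=q$. The subspace $E$ of (G3) is $GY_\sigma$, after dropping the zero coordinate with index $0$ and applying the column signs. Let the columns of $U_\sigma$ be an orthonormal basis of $Y_\sigma$.

Now separate the randomness in the rows $J$ and $J'$ by putting
\[
\Sigma:=G_J+G_{J'},\qquad D:=(G_J-G_{J'})/\sqrt2 .
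\]
Let $\bar G$ be $G$ with the rows in $J$ replaced by $0$ and the rows in $J'$ replaced by $\Sigma$. Then $D$ is Gaussian and independent of $\bar G$, and $(\bar G,D)$ determines $G$. The matrix $\bar G$ alone determines $\mathcal F_0$ and every $Y_\sigma$.

Almost surely $\bar GY_\sigma$ has dimension $q=k+2$. It therefore has an orthonormal basis whose first $k$ vectors are orthogonal to $w$ and $\mathbf 1_L$, taken with the column signs. Write this basis as $\bar GU_\sigma K_\sigma^{-1}$ with $K_\sigma\in\R^{q\times q}$. We choose $U_\sigma$ and $K_\sigma$ as functions of $(\bar G,\sigma)$. Define the target
\[
\Gamma_\sigma:=\sqrt2\,n^{-4}MK_\sigma-\Sigma U_\sigma/\sqrt2 .
\]
Since $G_J=\Sigma/2+D/\sqrt2$, we have
\begin{equation}\label{eq:target}
G_JU_\sigma K_\sigma^{-1}-n^{-4}M=\tfrac1{\sqrt2}\,(DU_\sigma-\Gamma_\sigma)K_\sigma^{-1}.
\end{equation}
Thus the gadget appears as soon as $DU_\sigma$ is close to $\Gamma_\sigma$.

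\begin{lemma}\label{lem:geom}
Let $\sigma,\sigma'\in\{0,1\}^Q$ be uniform, and independent of each other and of $G$.
\begin{enumerate}
\item[(a)] W.h.p., $\|K_\sigma\|\le n$, $\ \|K_\sigma^{-1}\|\le n^3$, and $\operatorname{dist}(\zeta,Y_\sigma)\le n^3\|G_{S_\sigma}\zeta\|_2$ for all $\zeta\in Y$.
\item[(b)] W.h.p., $\|\Gamma_\sigma\|_F\le k^2/2$.
\item[(c)] $\Pr(\|U_\sigma^\top U_{\sigma'}\|>k^{-5})\le e^{-k^5}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If a matrix has at most $n$ rows, each at distance at least $n^{-2}$ from the span of the others, then its smallest singular value is at least $n^{-3}$. This applies w.h.p.\ to a fixed $p\times p$ Gaussian submatrix of $\bar G$. Hence $\|K_\sigma^{-1}\|\le1/s_{\min}(\bar G)\le n^3$. Also, w.h.p.\ $\|K_\sigma\|\le\|\bar G\|\le n$.

For the last bound, fix $\sigma$ and $i\in S_\sigma$. Condition on the sum of the two rows in the pair containing $i$, and on all rows outside this pair. This fixes $Y$ and the other selected rows, and leaves $g_i$ normal with covariance $I/2$. Take a unit vector in $Y$ orthogonal to the other selected rows. Its inner product with $g_i$ has absolute value at least $n^{-2}$, except with probability $2n^{-2}$. By a union bound, the same singular value estimate applies to $G_{S_\sigma}$ restricted to $Y$.

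(b) Fix $\sigma$, and for $j\in J$ put
\[
c_j:=g_j+g_{j'}-\frac2{Q-1}\sum_{i\in S_\sigma}g_i .
\]
Row $j$ of $\Sigma U_\sigma$ equals $c_j^\top U_\sigma$. Because $\sum_{i\in S_\sigma}f_i=Q-1$, the vector $c_j$ is uncorrelated with $v$. It is also uncorrelated with the rows outside $F$ and with all differences of rows in $S_\sigma$. Being jointly normal with them, it is independent of the subspace
\[
\{\zeta\in Y:\ g_i^\top\zeta\text{ has the same value for all }i\in S_\sigma\}.
\]
This subspace contains $Y_\sigma$ and has dimension $q+1$. The vector $c_j$ is centered with covariance at most $3I$. Hence $\Ex\|\Sigma U_\sigma\|_F^2\le3d(q+1)=O(k^3)$. Markov's inequality and part (a) give the claim.

(c) Except with probability $e^{-Q/8}$, the strings differ in $h\ge Q/4$ places. Fix such strings, and condition on $\mathcal F_0$ and the rows in $S_\sigma$. This fixes $Y_\sigma$ and the $(q+h)$-dimensional space
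\[
Y':=\{\zeta\in Y:G_{S_\sigma\cap S_{\sigma'}}\zeta=0\}.
\]
The differences of the $h$ rows in $S_{\sigma'}\setminus S_\sigma$ are independent of the conditioning, because these rows have equal weights in $v$. The vectors of $Y'$ orthogonal to these differences therefore form a uniformly random subspace of dimension $q+1$. It contains $Y_{\sigma'}$.

Take a uniformly random orthonormal basis of this subspace, and a fixed orthonormal basis of $Y_\sigma$. If $\|U_\sigma^\top U_{\sigma'}\|>k^{-5}$, then one of the $q(q+1)$ inner products between the two bases exceeds $k^{-6}/2$ in absolute value. A coordinate of a uniform unit vector in dimension $q+h$ exceeds $t$ in absolute value with probability at most $2e^{-(q+h)t^2/2}$. The total probability is thus at most
\[
e^{-Q/8}+2q(q+1)e^{-Q/(32k^{12})}\le e^{-k^5},
\]
since $Q$ has order $k^{25}$.
\end{proof}

\subsection{Planting the gadget}

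Consider the following procedure.
\begin{enumerate}
\item Sample a Gaussian matrix $G$ and a uniform $\sigma\in\{0,1\}^Q$.
\item If \eqref{eq:LP} is solvable and $\|\Gamma_\sigma\|_F\le k^2/2$, replace $DU_\sigma$ by a uniform sample from the cube $\Gamma_\sigma+[-n^{-10},n^{-10}]^{d\times q}$. Keep $D(I-U_\sigma U_\sigma^\top)$ and $\bar G$ unchanged. Otherwise change nothing.
\item Generate $[a_0,A]$ from the resulting $G$ by \eqref{eq:gen}.
\end{enumerate}

\begin{lemma}\label{lem:tv}
Step 2 changes the joint law of $(G,a_0,A)$ by $o(1)$ in total variation.
\end{lemma}

\begin{proof}
Step 3 uses only $G$ and fresh randomness, so it suffices to consider $G$. Given $\bar G$ and $\sigma$, let $\Lambda_\sigma(D)$ be the density of the new law of $D$ with respect to the Gaussian law. It equals $1$ if Step 2 changes nothing. The density of the new law of $G$ is the average of $\Lambda_\sigma$ over $\sigma$, and has mean $1$. By Cauchy--Schwarz, it is enough to prove
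\begin{equation}\label{eq:chi}
\Ex_{\bar G,\sigma,\sigma'}\,\Ex_D[\Lambda_\sigma\Lambda_{\sigma'}]\le1+o(1).
\end{equation}

The inner expectation equals $1$ unless Step 2 acts for both strings. Suppose that it does. Both cubes then lie in the Frobenius ball of radius $k^2$. As $dq\log n=o(k^4)$,
\begin{equation}\label{eq:crude}
\Ex_D[\Lambda_\sigma\Lambda_{\sigma'}]\le\sup\Lambda_\sigma\le(2n^{10})^{dq}e^{k^4/2}\le e^{k^4}.
\end{equation}

Suppose in addition that $\|U_\sigma^\top U_{\sigma'}\|\le k^{-5}$. Rotate the two bases by the singular value decomposition of $U_\sigma^\top U_{\sigma'}$, which preserves Frobenius norms. The pair $(DU_\sigma,DU_{\sigma'})$ then consists of $dq$ independent pairs of standard normal variables, with correlations $\rho\in[0,k^{-5}]$. Relative to two independent variables, one such pair has density
\[
\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{2\rho st-\rho^2(s^2+t^2)}{2(1-\rho^2)}\Big)\le\frac{e^{\rho(s^2+t^2)/2}}{\sqrt{1-\rho^2}} .
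\]
The expectation $\Ex_D[\Lambda_\sigma\Lambda_{\sigma'}]$ is the average of the product of these densities over the two cubes. Hence it is at most
\[
(1-k^{-10})^{-dq/2}\exp(k^{-5}\cdot k^4)=1+o(1).
\]
By \eqref{eq:crude} and Lemma~\ref{lem:geom}(c), the remaining cases contribute at most $e^{k^4-k^5}$. This proves \eqref{eq:chi}.
\end{proof}

\begin{theorem}\label{thm:plant}
Assume \eqref{eq:dims} and fix any of the four problems. A randomized algorithm running in time $m^{O(1)}$ outputs a matrix $\hat A$ and, with probability $1-o(1)$, a key for it. The law of $\hat A$ is within $o(1)$ in total variation of the law of a rounded Gaussian matrix.
\end{theorem}

\begin{proof}
Run the procedure above. Lemma~\ref{lem:tv} gives the statement about the law. It also shows that the conclusions of Lemmas~\ref{lem:std}--\ref{lem:slack}, and the bound $\|G\|\le3\sqrt n$, still hold w.h.p. Parts (a) and (b) of Lemma~\ref{lem:geom} concern only $(\bar G,\sigma)$, which Step 2 leaves unchanged. Assume all these events. Then Step 2 acts, and (G1) and (G2) hold with the partition \eqref{eq:part}. By Theorem~\ref{thm:key}, it remains to check (G3) and (G4) and to implement the procedure.

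\emph{Condition (G3).} Let $u\in\R^n$ and $\omega=\|Au\|_2+\|u_Z\|_1$. Let $h$ be the null vector of $A$ that agrees with $u$ on $H_0$ and vanishes on $N\setminus H_0$. Then
\[
(u-h)_B=A_B^{-1}\big(Au-A_{N\setminus H_0}u_{N\setminus H_0}\big),
\]
so $\|u-h\|_2\le n^6\omega$. We have $(0,h)=G\zeta$ for some $\zeta\in Y$, and $\|G_{S_\sigma}\zeta\|_2=\|h_{S_\sigma}\|_2\le2n^6\omega$. Lemma~\ref{lem:geom}(a) now gives
\[
\operatorname{dist}(u,E)\le n^6\omega+3\sqrt n\cdot2n^9\omega\le n^{10}\omega .
\]

\emph{Condition (G4).} Take $W=GU_\sigma K_\sigma^{-1}$, with row $0$ dropped and the column signs applied. By \eqref{eq:target},
\[
\|W_J-n^{-4}M\|\le\sqrt{dq}\,n^{-10}\,n^3\le n^{-6}.
\]
The matrix $W$ differs from the orthonormal basis $\bar GU_\sigma K_\sigma^{-1}$ only by $W_J$ in the rows $J$ and by $-W_J$ in the rows $J'$. This difference has norm at most $n^{-3}$. The other three bounds in (G4) follow from the choice of that basis.

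\emph{Finite precision.} Sample $\mathcal F_0$ first, then the rest of $\bar G$, then $D$. Obtain $U_\sigma$ and $O$ by projecting independent auxiliary Gaussian vectors and orthonormalizing. There are $2^{O(n)}$ candidate bases and row subsets. By Gaussian anticoncentration and a union bound, w.h.p.\ the determinants that define their solutions, slacks and projections all exceed $2^{-n^{O(1)}}$ in absolute value. Polynomially many bits of each random variable therefore determine the optimal basis exactly, and the continuous quantities to any prescribed polynomial number of bits.

The objects $H_0$, $K_\sigma$ and $\Gamma_\sigma$ need to satisfy their defining relations only within $2^{-n}$. We let them, and the test in Step 2, be whatever the machine computes from the truncated data. Then $H_0$ still depends only on $\mathcal F_0$, and the others are still independent of $D$, as the proofs require. Finally, $A$ is nearly Gaussian, so w.h.p.\ no entry is within $2^{-\ell-n}$ of a rounding boundary. Hence the machine computes $\hat A$ exactly.
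\end{proof}

\section{NP-Hardness for Gaussian Matrices}

We say that a randomized algorithm \emph{solves the problem on $\hat A$} if, for every $b\in\mathbb Z^m$ with $\|b\|_\infty\le n^{105}$, it returns $\operatorname{opt}(\hat A,b)$ within additive error $1$ with probability at least $2/3$. This asks for less than finding a minimizer.

\begin{theorem}\label{thm:main}
Fix rational $\tau,\lambda>0$ and any of the problems (CP), (NCP), (UP) and (NUP), and assume \eqref{eq:dims}. Let $\alpha>0$. Suppose that, for all large $m$, a randomized polynomial-time algorithm solves the problem on a set of rounded Gaussian matrices of probability at least $\alpha$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{proof}
Given a graph with a large even number $k$ of vertices, put $m=(k/2)^{100}$ and run the algorithm of Theorem~\ref{thm:plant}. With probability at least $\alpha-o(1)$, we obtain a valid key for a matrix on which the assumed algorithm works. In that event we can decide any graph on $[k]$ by comparing the returned value with $t_{|\mathcal E|}$. Repetition and a majority vote make the error of each decision exponentially small.

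For $i=1,\dots,k$, join vertex $i$ to all other vertices, and keep the new edges if the graph is still reported to be a yes-instance. If the input is a yes-instance and all answers are correct, the vertices whose new edges were discarded form an independent set of size at least $k/2$. Accept only after checking this directly. A no-instance is never accepted, and a yes-instance is accepted with probability at least $\alpha/2$. After a constant number of repetitions, this puts an NP-complete problem in RP.
\end{proof}

Theorem~\ref{thm:main} applies to every class of matrices that contains a constant fraction of the rounded Gaussian matrices, whether or not membership can be checked. One example is the class for which $\hat A/\sqrt m$ has restricted isometry constant at most $\delta$ at order $c_\delta m/\log(en/m)$, for any fixed $\delta>0$ and a suitable $c_\delta>0$ \cite[Chapter 9]{FR}. The normalization is immaterial, because rescaling the matrix amounts to rescaling $b$ and the objective, with the same $\lambda$.

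The hard right-hand sides are also of the kind that compressed sensing is designed for. They have the form $b=\hat Ax^\natural+e$, where $x^\natural$ is $TRw$ up to signs. This signal has $O(m^{1/4})$ nonzero entries, and $\|e\|_2\le n^{-20}\|x^\natural\|_2$.

A sensing matrix is usually reused many times, so one might invest heavily in an algorithm tailored to it. For most matrices this does not help.

\begin{theorem}\label{thm:pre}
Fix rational $\tau,\lambda>0$ and any of the four problems, and assume \eqref{eq:dims}. A rounded Gaussian matrix has a key with probability $1-o(1)$. Suppose that, for every large $m$, some matrix $\hat A$ with a key admits a circuit of size $m^{O(1)}$ that computes $\operatorname{opt}(\hat A,b)$ within $1$ for all integer $b$ with $\|b\|_\infty\le n^{105}$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{theorem}

\begin{proof}
Having a key is a property of the matrix alone. The output of Theorem~\ref{thm:plant} has it w.h.p., and its law is within $o(1)$ of the rounded Gaussian law. This proves the first claim. For the second, wire the key into the circuit. The result is a circuit of size $k^{O(1)}$ that decides all graphs on $[k]$.
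\end{proof}

We close with a limit on how far these results can be strengthened. The argument is the standard null space estimate for $L_1$ minimization \cite[Chapter 4]{FR}.

\begin{proposition}\label{prop:bp}
Let $\tau\le1$ and assume \eqref{eq:dims}. W.h.p.\ a rounded Gaussian matrix has the following property. For every $b$, each minimizer $x^1$ of $\|x\|_1$ over the feasible set of (CP), or of (NCP), satisfies $\Phi(x^1)\le(1+9m^{-1/5})\operatorname{opt}(\hat A,b)$.
\end{proposition}

\begin{proof}
By (G1) and $\|\hat A-A\|\le n^{-59}$, every null vector $h$ of $\hat A$ has $\|h\|_2\le\delta\|h\|_1$ with $\delta=2m^{-1/5}$. Let $x$ be feasible and put $h=x^1-x$. Since $\|x\|_2\le\frac12(\|x\|_1+\|x\|_\infty)$, we have $\|x\|_1-\|x\|_\infty\le2\Phi(x)$. Separating the largest entry of $x$ in the inequality $\|x+h\|_1\le\|x\|_1$ gives
\[
(1-2\delta)\|h\|_1\le\|h\|_1-2\|h\|_\infty\le2(\|x\|_1-\|x\|_\infty)\le4\Phi(x).
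\]
Hence $\Phi(x^1)\le\Phi(x)+\|h\|_2\le\big(1+\frac{4\delta}{1-2\delta}\big)\Phi(x)$. Now minimize over $x$.
\end{proof}

For $\tau\le1$ and matrices satisfying (G1), the optimal values in Theorem~\ref{thm:main} lie between $0$ and $O(n^{106})$. So for the constrained problems with a Gaussian matrix, one linear program achieves a polynomially small relative error, while relative error $n^{-107}$ is out of reach unless $\mathrm{NP}=\mathrm{RP}$.

\section{Concluding Remarks}

The hardness found by Ouyang and Yates does not depend on a pathological matrix. In the dimensions \eqref{eq:dims}, almost every Gaussian matrix encodes an NP-complete problem through its right-hand sides, in all four formulations. Unless $\mathrm{NP}=\mathrm{RP}$, a class of $L_1-L_2$ problems that is exactly solvable in polynomial time must either restrict $b$ or fail to contain a constant fraction of the Gaussian matrices.

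Our right-hand sides depend on the matrix, and in the unconstrained problems they are large compared with $\lambda$. The results therefore do not cover signals and noise drawn independently of $A$, or a parameter $\lambda$ that grows with the data. They concern the accurate computation of a global optimum, and are consistent with the good reconstructions that local methods give in practice \cite{YLHX}. The proof also relies on rotation invariance. It remains open whether the same hardness holds for random sign matrices, or for the coherent oversampled cosine matrices on which $L_1-L_2$ minimization is often tested.

\begin{thebibliography}{99}
\bibitem{BGKL} H. L. Bodlaender, P. Gritzmann, V. Klee, J. van Leeuwen. Computational complexity of norm-maximization. \emph{Combinatorica} 10 (1990).
\bibitem{BN} J. Bruck, M. Naor. The hardness of decoding linear codes with preprocessing. \emph{IEEE Trans. Inform. Theory} 36 (1990).
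\bibitem{CG} M. C. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM J. Optim.} 19 (2008).
\bibitem{CGW} Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye, H. Yin. Strong NP-hardness for sparse optimization with concave penalty functions. \emph{ICML} (2017). arXiv:1501.00622.
\bibitem{CFP} C. Cooper, A. Frieze, W. Pegden. Minors of a random binary matroid. \emph{Random Structures Algorithms} 55 (2019).
\bibitem{ELX} E. Esser, Y. Lou, J. Xin. A method for finding structured sparse solutions to nonnegative least squares problems with applications. \emph{SIAM J. Imaging Sci.} 6 (2013).
\bibitem{FR} S. Foucart, H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser (2013).
\bibitem{GJ} M. R. Garey, D. S. Johnson. \emph{Computers and Intractability}. Freeman (1979).
\bibitem{Gor} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50 (1985).
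\bibitem{GVV} A. Gupte, N. Vafa, V. Vaikuntanathan. Sparse linear regression and lattice problems. arXiv:2402.14645 (2024).
\bibitem{HWY} Y. Hu, H. Wang, X. Yang. $\ell_{1\text{-}2}$ regularization for sparse optimization: consistency and global convergence. arXiv:2603.02682 (2026).
\bibitem{JP} A. Juels, M. Peinado. Hiding cliques for cryptographic security. \emph{Des. Codes Cryptogr.} 20 (2000).
\bibitem{Lue} G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. \emph{Random Structures Algorithms} 12 (1998).
\bibitem{Mic} D. Micciancio. The hardness of the closest vector problem with preprocessing. \emph{IEEE Trans. Inform. Theory} 47 (2001).
\bibitem{Nat} B. K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.} 24 (1995).
\bibitem{OY} Y. Ouyang, K. Yates. On the hardness of the $L_1-L_2$ regularization problem. arXiv:2411.03216 (2024).
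\bibitem{ST} D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51 (2004).
\bibitem{YLHX} P. Yin, Y. Lou, Q. He, J. Xin. Minimization of $\ell_{1-2}$ for compressed sensing. \emph{SIAM J. Sci. Comput.} 37 (2015).
\end{thebibliography}

\end{document}
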